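# An inertial viscosity fixed point algorithm with one mapping per step: exact waiting times for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image restoration often leads to a common fixed point problem for many nonexpansive mappings. Altıparmak and Karahan proposed an inertial viscosity algorithm for this problem under the NST-condition (I), which requires each step to account for the whole solution set. We prove that the same algorithm converges strongly when each step uses only one mapping and the waits between two uses of a mapping are unbounded. For viscosity parameters $\gamma_n=(n+1)^{-a}$ we determine the admissible bounds on these waits exactly. They are $o(n^a)$ for two mappings, $O(n^{a/2})$ for any larger finite number, and $o(n^{a/2})$ for infinitely many. The results are applied to monotone inclusions and to image restoration. Our construction for three mappings also gives four closed convex cones whose projections have a weakly divergent product. This answers the nonlinear Amemiya–Ando problem in the negative.

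## 1. Introduction

In image restoration an unknown image $x$ is recovered from an observation
$$v=Ax+b,$$
where $A$ describes the blur and $b$ the noise. The data often come in blocks, and prior knowledge adds further constraints. Typically each block or constraint is the fixed point set of a nonexpansive mapping $U_i$, such as a projection or a forward-backward operator. One then looks for a point of
$$F=\bigcap_i F(U_i).$$
When there are many constraints, it is natural to process one per step. This raises the question of how long a constraint may be left unused.

In 1967, Halpern [14] introduced an anchored iteration for one nonexpansive mapping $T$. In 2000, Moudafi [18] replaced the anchor by a contraction $f$:
$$x_{n+1}=(1-\gamma_n)Tx_n+\gamma_nf(x_n).$$
Bauschke [5] studied Halpern's method for finitely many mappings in cyclic order. Related methods in which each index returns within a bounded number of steps were treated by Hirstoaga [15], Cegielski and Zalas [9], and Gibali, Reich and Zalas [12]. Bounded return times are also assumed in the recent string-averaging results of Barshad and Censor [4].

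Another line of work uses a sequence $\{T_n\}$ whose members asymptotically detect the whole solution set; see Aoyama and Kohsaka [3], and Sulaver [21] for sharp parameter thresholds in such a setting. In 2021, Altıparmak and Karahan [1] proposed the algorithm
$$
\begin{cases}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\
\omega_n=T_n\big((1-\alpha_n)T_nx_n+\alpha_nT_ny_n\big),\\
x_{n+1}=(1-\gamma_n)T_n\omega_n+\gamma_nf(\omega_n),
\end{cases}\tag{1.1}
$$
where $\theta_n=\min\{\theta,\eta_n\gamma_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise. Their main theorem asserts strong convergence when $\{T_n\}$ satisfies the NST-condition (I) with a single mapping. If the $T_n$ run repeatedly through a family $\{U_i\}$, that condition forces all the sets $F(U_i)$ to coincide.

Unbounded waits have been studied for products without a viscosity term. Amemiya and Ando [2] proved weak convergence of products of finitely many orthogonal projections in any order. Norm convergence can fail [17, 20]. Bruck [8] studied nonlinear mappings, Tseng [22] considered slowly growing cycles, and Dye and Reich [10] proved weak convergence for projections onto three convex sets. The case of four or more sets is recorded as open by Borodin and Kopecká [7], and we know of no later solution.

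In this paper we extend the theorem of [1] to arbitrary orders with unbounded waits, and we find the exact limits of this extension. For $\gamma_n=1/(n+1)$ in an infinite-dimensional Hilbert space, the answer is as follows.

| Number of mappings | Necessary and sufficient bound on the wait at step $n$ |
|---|---|
| $m=2$ | $o(n)$ |
| $3\le m<\infty$ | $O(\sqrt n)$ |
| $m=\infty$ | $o(\sqrt n)$ |

Section 2 contains definitions and lemmas. Section 3 proves the convergence theorem and then its sharpness. Section 4 gives the applications.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence, $F(T)$ for the fixed point set of $T$, and $t_\pm=\max\{\pm t,0\}$. The projection onto a nonempty closed convex set $C$ satisfies $\langle x-P_Cx,p-P_Cx\rangle\le0$ for $p\in C$. A mapping is *$\lambda$-averaged*, where $0<\lambda<1$, if it equals $(1-\lambda)I+\lambda N$ with $N$ nonexpansive.

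**Definition 2.1** ([19]). Nonexpansive mappings $T_n$ satisfy the *NST-condition (I)* with a nonexpansive mapping $T$ if $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$, and $v_n-T_nv_n\to0$ implies $v_n-Tv_n\to0$ for every bounded sequence $\{v_n\}$.

Let $J=\{1,\dots,m\}$, or $J=\mathbb N$ if $m=\infty$. Let $U_i:H\to H$, $i\in J$, be nonexpansive. Put $F_i=F(U_i)$, and assume that $F=\bigcap_iF_i\ne\emptyset$.

**Definition 2.2.** A *control* is a map $r:\mathbb N\to J$ that takes each value infinitely often. The *waiting time* $\ell_i(n)$ is the least $\ell\ge1$ with $r(n+\ell-1)=i$. We say that $\{T_n\}$ *follows $\{U_i\}$ along $r$* if, for each $i$, the subsequence $\{T_n:r(n)=i\}$ satisfies the NST-condition (I) with $U_i$.

The choice $T_n=U_{r(n)}$ always has this property. For $m=1$ the property is the hypothesis of [1].

**Lemma 2.3.**

1. (Demiclosedness [13].) If $T:H\to H$ is nonexpansive, $v_k\rightharpoonup w$ and $v_k-Tv_k\to0$, then $Tw=w$.
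2. (Kirszbraun–Valentine [23].) Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

**Lemma 2.4.** Let $\{T_n\}$ follow $\{U_i\}$ along $r$. If $n_k\to\infty$, $r(n_k)=i$, $v_k\rightharpoonup w$ and $v_k-T_{n_k}v_k\to0$, then $w\in F_i$.

*Proof.* We may assume that $n_k$ increases strictly. At the other uses of $i$, fill in the sequence with one point of $F_i$. Definition 2.1 gives $v_k-U_iv_k\to0$, and Lemma 2.3(1) applies. ∎

**Lemma 2.5.** Let $T$ be nonexpansive, let $\alpha,\beta\in(0,1)$, and put
$$Rx=T\big((1-\alpha)Tx+\alpha T((1-\beta)x+\beta Tx)\big),\qquad S=TR.$$

1. $R$ and $S$ are nonexpansive and fix every point of $F(T)$. Moreover, $\|Sx-x\|\le4\|x-Tx\|$.
2. For $p\in F(T)$ we have $\|Sx-p\|^2\le\|x-p\|^2-\kappa\|x-Tx\|^2$ with $\kappa=\alpha\beta(1-\beta)$. If $T$ is $\lambda$-averaged, this also holds with $\kappa=(1-\lambda)/(4\lambda)$.
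3. Put $\nu=3+\alpha\beta$. Let $c:[t,t+\nu\sigma]\to H$ be a $C^2$ curve with $\|c''\|\le C$ and $Tc(s)=c(s+\sigma)$ for $t\le s\le t+(\nu-1)\sigma$. Then $\|Sc(t)-c(t+\nu\sigma)\|\le C\sigma^2$.

*Proof.* Put $\rho=\|x-Tx\|$ and $y=(1-\beta)x+\beta Tx$. The first assertions of (1) are immediate. The estimate follows by repeated use of $\|Tv-x\|\le\|v-x\|+\rho$.

For (2), combine
$$\|Sx-p\|^2\le(1-\alpha)\|Tx-p\|^2+\alpha\|Ty-p\|^2$$
with $\|y-p\|^2\le\|x-p\|^2-\beta(1-\beta)\rho^2$. In the averaged case, put $\mu=(1-\lambda)/\lambda$, so that $\|Tv-p\|^2\le\|v-p\|^2-\mu\|v-Tv\|^2$ for all $v$. Since $\|y-Ty\|\ge(1-2\beta)\rho$,
$$\|Ty-p\|^2\le\|x-p\|^2-\mu\big(\beta+(1-2\beta)_+^2\big)\rho^2\le\|x-p\|^2-\tfrac\mu4\rho^2.$$
The same final bound holds for $\|Tx-p\|^2$.

For (3), replace each of the two convex combinations in the definition of $Sc(t)$ by the point of the curve at the averaged parameter. Each replacement costs at most $C\sigma^2/8$, and $T$ does not enlarge errors. ∎

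Let $\gamma_n\in(0,1)$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Write $\gamma(A)=\sum_{n\in A}\gamma_n$, and use the same notation for other sequences. A *window* is an interval $W\subset\mathbb N$ with $\gamma(W)\le2$. A sequence $b_n\ge0$ is *negligible* if $b(W_k)\to0$ for all windows $W_k$ with $\min W_k\to\infty$. The next lemma is a variant of Xu's lemma [24].

**Lemma 2.6.** Let $s_n\ge0$ be bounded, let $0<c\le1$, and suppose that $s_{n+1}\le(1-c\gamma_n)s_n+b_n$ with $\{b_n\}$ negligible. Then $s_n\to0$.

*Proof.* For large $n$ choose $n'$ with $1\le\gamma([n',n))\le2$. Then $n'\to\infty$ and $s_n\le e^{-c}s_{n'}+o(1)$. Hence $\limsup s_n\le e^{-c}\limsup s_n$. ∎

## 3. Main Results

We first prove convergence. Put
$$A_i(n)=[n,n+\ell_i(n))\cap\mathbb N,\qquad \Gamma_i(n)=\gamma(A_i(n)).$$

**Theorem 3.1.** Let $\{T_n\}$ follow $\{U_i\}_{i\in J}$ along a control $r$. Let $f:H\to H$ be a contraction, and let $\{x_n\}$ be generated by (1.1) from $x_0,x_1\in H$. Assume that $\theta\ge0$, $\eta_n>0$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and

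1. either $\inf_n\alpha_n\beta_n(1-\beta_n)>0$, or all $T_n$ are $\lambda$-averaged for one $\lambda<1$;
2. $\eta_n\to0$;
3. $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

Assume also one of the following conditions.

- **(a)** $\ell_i(n)\Gamma_i(n)\to0$ for each $i$.
- **(b)** $m<\infty$, $\{\gamma_n\}$ is nonincreasing, and $\sup_n\ell_i(n)^2\gamma_n<\infty$ for each $i$.
- **(c)** $m<\infty$ and $\Gamma_i(n)\to0$ for each $i$. In addition, $m=2$, or $\dim H<\infty$, or every $F_i$ is affine.

Then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_Ff(x^*)$.

*Proof.* The contraction $P_Ff$ has a unique fixed point $x^*$. After a translation we may assume that $x^*=0$. With $u=f(0)$ we then have
$$\langle u,p\rangle\le0\qquad(p\in F).\tag{3.1}$$
Let $q<1$ be the contraction constant of $f$. Let $R_n,S_n$ be the mappings of Lemma 2.5 for $T_n,\alpha_n,\beta_n$. By condition (1), Lemma 2.5(2) holds with one $\kappa>0$ for all $n$. Below, $M$ denotes a sufficiently large constant.

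**Step 1. Boundedness and basic estimates.** We have $\|\omega_n-R_nx_n\|\le\|z_n-x_n\|\le\eta_n\gamma_n$. Therefore
$$\|x_{n+1}\|\le(1-(1-q)\gamma_n)\|x_n\|+\gamma_n(\eta_n+\|u\|),$$
and $\{x_n\}$ is bounded. With $\rho_n=\|x_n-T_nx_n\|$ it follows that
$$\|x_{n+1}-S_nx_n\|\le M\gamma_n,\qquad \|x_{n+1}-x_n\|\le4\rho_n+M\gamma_n.\tag{3.2}$$
Applying $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ with $w=\gamma_nu$ gives
$$\|x_{n+1}\|^2\le(1-(1-q)\gamma_n)\|x_n\|^2+2\gamma_n\langle u,x_{n+1}\rangle+o(\gamma_n).\tag{3.3}$$

Let $B$ be the closed convex hull of $0$ and the points $x_n$. It is separable, and it is compact and metrizable in the weak topology. Choose a sequence $\{p_l\}$ that is norm dense in $F\cap B$, with $p_1=0$, and set
$$D_n=\sum_{l\ge1}2^{-l}\big(\|x_n-p_l\|^2-\|S_nx_n-p_l\|^2\big).$$
Each bracket is at least $\kappa\rho_n^2$. It also differs from $\|x_n-p_l\|^2-\|x_{n+1}-p_l\|^2$ by at most $M\gamma_n$. Hence, for every finite interval $A$,
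$$\kappa\rho_n^2\le D_n,\qquad D(A)\le M(1+\gamma(A)).\tag{3.4}$$
By the Cauchy–Schwarz inequality, $\{\gamma_n\rho_n\}$ is negligible. In view of (3.2), (3.3) and Lemma 2.6, it remains to prove that
$$\{\gamma_n\langle u,x_n\rangle_+\}\ \text{ is negligible.}\tag{3.5}$$

**Step 2. Weak limits on quiet intervals.** Call a sequence of intervals $A_k$ *quiet* if $\min A_k\to\infty$ and $D(A_k)+\gamma(A_k)\to0$. For such a sequence, suppose that
$$\min A_k\le n_k\le n_k'\le1+\max A_k,\qquad x_{n_k}\rightharpoonup w,\quad x_{n_k'}\rightharpoonup w'.\tag{3.6}$$
Then the following statements hold.

- **(Q1)** $\max_{n\in A_k}\|x_{n+1}-x_n\|\to0$. If $n_k\in A_k$ and $r(n_k)=i$ for infinitely many $k$, then $w\in F_i$.
- **(Q2)** $\langle w'-w,p\rangle=0$ for all $p\in F\cap B$.
- **(Q3)** Suppose that $p\in F_{r(n)}$ whenever $n_k\le n<n_k'$ and $k$ is large. Then $\|x_{n_k'}-p\|\le\|x_{n_k}-p\|+o(1)$ and $\langle w'-w,p\rangle\ge0$.

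Statement (Q1) follows from (3.2), (3.4) and Lemma 2.4. By the definition of $D_n$, we have $\|x_{n_k}-p_l\|^2-\|x_{n_k'}-p_l\|^2\to0$ for each $l$. In particular $\|x_{n_k}\|^2-\|x_{n_k'}\|^2\to0$, and expanding the squares gives (Q2). The first inequality in (Q3) follows by summing $\|x_{n+1}-p\|\le\|x_n-p\|+M\gamma_n$. Squaring and expanding it gives the second.

**Step 3. Cases (a) and (c).** Put $V_i(n)=\ell_i(n)D(A_i(n))$ in case (a), and $V_i(n)=D(A_i(n))$ in case (c). Fix $i$ and cut $\mathbb N$ after each use of $i$. By hypothesis, the resulting pieces $A$ satisfy $\gamma(A)\to0$ and
$$\sum_{n\in A}\gamma_nV_i(n)\le\gamma(A)V_i(\min A)=o(1)\,D(A).$$
Summing over the pieces that meet a window and using (3.4), we see that $\{\gamma_nV_i(n)\}$ is negligible.

We claim that
$$n_k\to\infty,\quad x_{n_k}\rightharpoonup w,\quad V_i(n_k)\to0\ \text{ for every }i\quad\Longrightarrow\quad w\in F.\tag{3.7}$$
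Assume this for the moment. Then for each $\varepsilon>0$ there is an integer $K$ such that
$$\langle u,x_n\rangle\le\varepsilon+K\sum_{i\in J,\ i\le K}V_i(n)\qquad(n\ge K).$$
Otherwise we would obtain a sequence as in (3.7) with $\langle u,w\rangle\ge\varepsilon$, contrary to (3.1). This inequality yields (3.5).

We now prove (3.7), passing to subsequences when necessary. In case (a), the intervals $A_i(n_k)$ are quiet for each $i$, and
$$\sum_{n\in A_i(n_k)}\|x_{n+1}-x_n\|\le4\sqrt{V_i(n_k)/\kappa}+M\Gamma_i(n_k)\to0.$$
The index $i$ is used at the end of $A_i(n_k)$, so (Q1) gives $w\in F_i$.

In case (c), the intervals $A_k=\bigcup_iA_i(n_k)$ are quiet, and every index is used in each of them. The next three arguments adapt those known for unrestricted products [2, 8, 10].

*Two mappings.* We may assume that $r(n_k)=1$. Let $n_k'$ be the next use of $2$, and let $x_{n_k'}\rightharpoonup w'$. Applying (Q1) at $n_k$, $n_k'-1$ and $n_k'$ gives $w\in F_1$ and $w'\in F\cap B$. By (Q2) and (Q3),
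$$\langle w'-w,w'\rangle=0\le\langle w'-w,w\rangle.$$
Thus $w=w'\in F$.

*Finite dimension.* Here $x_{n_k}\to w$. If $w\notin F$, let $n_k'$ be the first $n\in A_k$ with $w\notin F_{r(n)}$. We may assume that $r(n_k')$ is constant. By (Q3) with $p=w$ we have $x_{n_k'}\to w$, which contradicts (Q1).

*Affine sets.* Since $0\in F$, each $F_i$ is a linear subspace. We show that (3.6) always implies $w=w'$. We may assume that the set $J'$ of indices used in $[n_k,n_k')$ does not depend on $k$, and we argue by induction on its size. The case $J'=\emptyset$ is trivial.

Let $i\in J'$. The part of the interval before the first use of $i$ involves fewer indices, and so does the part after its last use. The induction hypothesis and (Q1) therefore give $w,w'\in F_i$. Now (Q3) with $p=w-w'$ gives $w=w'$.

Finally, taking for $n_k'$ a use of any given $i\in J$ in $A_k$, we obtain $w\in F_i$.

**Step 4. Case (b): the limit of a block.** Choose $K\ge1$ with $\ell_i(n)\le K\gamma_n^{-1/2}$ for all $i$ and $n$. Define consecutive blocks $A_j=[n_j,n_{j+1})$ by
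$$n_1=1,\qquad \tau_j=\gamma_{n_j}^{1/2},\qquad |A_j|=\lceil K/\tau_j\rceil.$$
Every index is used in every block, and $\tau_j$ is nonincreasing with limit $0$. Moreover,
$$\tau_j-2(\tau_j-\tau_{j+1})\le\tau_{j+1}^2/\tau_j\le\gamma(A_j)\le(K+1)\tau_j.\tag{3.8}$$
Put $V_j=D(A_j)/\tau_j$ and $h_j=\max_{n\in A_j}\langle u,x_n\rangle_+$.

*Claim.* Suppose that, along a subsequence, $V_j$ is bounded, $x_{n_j}\rightharpoonup w$, $x_{n_{j+1}}\rightharpoonup w'$ and $h_j\to h$. Then $\|w\|\le\|w'\|$, and equality implies $h=0$.

The blocks of this subsequence are quiet. Let $X_j:[0,1]\to H$ be the piecewise affine path that takes the value $x_n$ at time $(n-n_j)/|A_j|$, for $n_j\le n\le n_{j+1}$. By (3.2) and (3.4),
$$\int_0^1\|X_j'\|^2=|A_j|\sum_{n\in A_j}\|x_{n+1}-x_n\|^2\le M(V_j+1).$$
A further subsequence therefore converges weakly in $W^{1,2}(0,1;H)$ to an absolutely continuous path $X$ from $w$ to $w'$. The paths are equicontinuous, so $X_j(t_j)\rightharpoonup X(t)$ whenever $t_j\to t$.

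Let $Z_i$ be the set of cluster points, along this subsequence, of the times $(n-n_j)/|A_j|$ with $n\in A_j$ and $r(n)=i$. It is closed and nonempty, and $X(Z_i)\subset F_i$ by (Q1). Put $J(t)=\{i:t\in Z_i\}$.

Since $J$ is finite, each $t\in(0,1)$ has a neighbourhood in which, for large $j$, only indices from $J(t)$ are used. By (Q3),
$$\langle X(t')-X(t),p\rangle\ge0$$
for all $p\in\bigcap_{i\in J(t)}F_i$ and all $t'>t$ close to $t$. Consequently,
$$\langle X'(t),X(s)\rangle\ge0\quad\text{whenever }X'(t)\text{ exists and }J(s)=J(t).\tag{3.9}$$
Taking $s=t$ shows that $\|X\|$ is nondecreasing. Hence $\|w\|\le\|w'\|$.

If equality holds, then $\langle X'(t),X(t)\rangle=0$ almost everywhere. The map $t\mapsto J(t)$ has finitely many level sets, and each has only countably many points that are isolated from the left. So for almost every $t$ there are points $s\uparrow t$ with $J(s)=J(t)$. For these points, (3.9) gives
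$$\Big\langle X'(t),\frac{X(s)-X(t)}{s-t}\Big\rangle\le0.$$
In the limit, $\|X'(t)\|^2\le0$. Thus $X\equiv w$. Every $Z_i$ is nonempty, so $w\in F$, and $h=\langle u,w\rangle_+=0$ by (3.1). The claim is proved.

**Step 5. Case (b): averaging over the blocks.** Let $W_k$ be windows with $\min W_k\to\infty$. Let $\sum'$ denote summation over those $j$ for which $A_j$ meets $W_k$. By (3.8) and (3.4), both $\sum'\tau_j$ and $\sum'\tau_jV_j$ are bounded in $k$. Consider the measures
$$\mu_k=\sum\nolimits'\tau_j\,\delta_{(x_{n_j},\,x_{n_{j+1}},\,V_j,\,h_j)}$$
on the compact metrizable space $B\times B\times[0,\infty]\times[0,M]$, where $B$ carries the weak topology. Denote the coordinates by $(w,w',V,h)$.

Let $\mu$ be the weak\* limit of a subsequence of $\{\mu_k\}$. By lower semicontinuity, $\int V\,d\mu<\infty$. Each point of the support of $\mu$ is a limit of atoms with $j\to\infty$. Hence the claim applies at $\mu$-almost every point.

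Since $\tau_j$ is nonincreasing, the first two marginals of $\mu_k$ differ in total variation by at most twice the largest weight, which tends to $0$. So the first two marginals of $\mu$ coincide. The norm is a bounded Borel function on $B$, and therefore
$$\int(\|w'\|-\|w\|)\,d\mu=0.$$
By the claim, $h=0$ almost everywhere. This holds for every subsequential limit $\mu$, so $\sum'\tau_jh_j\to0$. Finally, by (3.8),
$$\sum_{n\in W_k}\gamma_n\langle u,x_n\rangle_+\le(K+1)\sum\nolimits'\tau_jh_j\to0.$$
This proves (3.5) and the theorem. ∎

**Remark 3.2.** For $m=1$ we have $\ell_1(n)=1$, so (a) is automatic. We recover [1, Theorem 3.1] under the hypothesis $\inf\beta_n(1-\beta_n)>0$. The proof in [1] uses this hypothesis, although the statement omits it.

Some such hypothesis is needed. In $H=\mathbb C$ take $T_nx=\zeta x$ with $\zeta=e^{2\pi\mathrm i/3}$, and let $f\equiv1$, $\theta=0$, $\alpha_n=\frac12$ and $\beta_n=\gamma_n=\frac1{n+1}$. Then
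$$x_{n+1}=(1-\gamma_n)\big(1-\tfrac12\gamma_n(1-\zeta)\big)x_n+\gamma_n.$$
Convergence to the only fixed point $0$ would give $x_{n+1}-x_n=\gamma_n(1+o(1))$, which is impossible.

We next show that the three growth rates in Theorem 3.1 are exact.

**Theorem 3.3.** Let $\dim H=\infty$ and $2\le m\le\infty$. Fix $\gamma_n=(n+1)^{-a}$ with $0<a\le1$, constants $\alpha_n=\alpha$ and $\beta_n=\beta$ in $(0,1)$, a number $\theta\ge0$, and positive numbers $\eta_n\to0$. Let $\{L_n\}$ be nondecreasing with $L_n\to\infty$. Call a control *admissible* if, for each $i$, $\ell_i(n)\le L_n$ for all large $n$. The following are equivalent.

**(A)** For every family of $m$ nonexpansive mappings with a common fixed point, every admissible control, every contraction $f$ and all $x_0,x_1$, algorithm (1.1) with $T_n=U_{r(n)}$ converges strongly to $x^*=P_Ff(x^*)$.

**(B)** The bound satisfies
$$L_n=\begin{cases}o(n^a)&\text{if }m=2,\\ O(n^{a/2})&\text{if }3\le m<\infty,\\ o(n^{a/2})&\text{if }m=\infty.\end{cases}$$

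The proof needs three lemmas. The first reduces non-convergence to the existence of approximate periodic orbits. Write $S^{(i)}$ for the mapping $S$ of Lemma 2.5 with $T=U_i$. Put $J_k=J$ if $m<\infty$, and $J_k=\{1,\dots,k\}$ if $m=\infty$.

**Lemma 3.4.** In the setting of Theorem 3.3, let $0\in F$, and let $g$ be a unit vector with $\langle g,p\rangle\le0$ for all $p\in F$. Let $C>0$, and let $n_k$ be positive integers with $n_{k+1}\ge4(n_k+1)$. Suppose that for each $k$ there are a word $i_1\dots i_P$ containing every element of $J_k$, and points $v_0,\dots,v_P=v_0$ of norm at most $5$, such that

1. $2P\le L_{n_k}$ and $P\gamma_{n_k}\le1$;
2. $\sum_{j=1}^P\|S^{(i_j)}v_{j-1}-v_j\|\le CP\gamma_{n_k}$;
3. $\langle g,v_j\rangle\ge0$ for all $j$, and $\sum_{j=1}^P\langle g,v_j\rangle\ge P/8$.

Then (A) fails.

*Proof.* Starting at time $n_k$, run once through $J_k$ in increasing order. Then repeat the $k$-th word $\lfloor1/(P\gamma_{n_k})\rfloor$ times, and call this interval of times $W_k$. After that, run cyclically through $J_k$ until time $n_{k+1}$.

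Since $|J_k|\le P\le1/\gamma_{n_k}\le n_k+1$, there is room for a full cycle after $W_k$. For $i\in J_k$ and $n_k\le n<n_{k+1}$ we get $\ell_i(n)\le2P\le L_n$. So the control is admissible. We also have
$$\tfrac12\le|W_k|\gamma_{n_k}\le1,\qquad \gamma_{n_k}/3\le\gamma_n\le\gamma_{n_k}\quad(n\in W_k).$$

Let $\tilde v_n$ run periodically through the points $v_j$ along $W_k$, starting at $v_0$. Put $\varepsilon_n=\|S_n\tilde v_n-\tilde v_{n+1}\|$, where $S_n=S^{(r(n))}$. Then $\varepsilon_n\le10$ and
$$\sum_{n\in W_k}\varepsilon_n\le C,\qquad \sum_{n\in W_k}\gamma_n\langle g,\tilde v_{n+1}\rangle\ge\tfrac1{48}.$$

Take $f\equiv\tau g$ with $\tau>24(100+30C)$. Then $x^*=0$. Suppose that $x_n\to0$. Then $x_{n+1}=S_nx_n+\tau\gamma_ng+o(\gamma_n)$. For large $k$ and $n\in W_k$, this gives
$$\|x_{n+1}-\tilde v_{n+1}\|^2\le\|x_n-\tilde v_n\|^2+30\varepsilon_n-2\tau\gamma_n\langle g,\tilde v_{n+1}\rangle+o(\gamma_n).$$
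Summing over $W_k$ yields $\tau/24\le100+30C+o(1)$, a contradiction. ∎

The second lemma is the main construction. For an oriented edge $e$ from $w$ to $w'$, write $d_e=w'-w$. Edges of length zero are allowed. The use of auxiliary vectors on widely separated scales is inspired by [17, 20].

**Lemma 3.5.** In the ball of radius $4$ of $\ell_2$ there are orthonormal vectors $g,\zeta_1,\zeta_2,\dots$ and closed polygonal paths $\Pi_1,\Pi_2,\dots$, with edges coloured $1,2,3$, that have the following properties.

- **(P1)** $\Pi_k$ starts at $g$ with an edge of colour $1$. It ends with an edge of colour $2$ from $\zeta_k$ to $g$. Consecutive edges have different colours, and $\langle g,\cdot\rangle\ge0$ on $\Pi_k$.
- **(P2)** List the edges of $\Pi_1,\Pi_2,\dots$ in order, counting repeated segments separately. Suppose that $e$ precedes $e'$ and has the same colour. Then either $\langle d_e,\cdot\rangle>0$ on $e'$, or both $\langle d_e,\cdot\rangle\ge0$ on $e'$ and $\langle d_{e'},\cdot\rangle\ge0$ on $e$.

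*Proof.* **Quarter turns.** Let $b,b'$ be orthonormal and let $1\le\rho<\rho'\le2$. Put $\lambda=(\rho'/\rho)^{1/N}$ and $\varphi=\pi/(2N)$. For large $N$ we have $\lamb\cos\varphi>1$ with $\lamb=\lambda$, so there is $\varepsilon\in(0,\frac12)$ with $(1-2\varepsilon)\lambda\cos\varphi>1$. The *turn* from $\rho b$ to $\rho'b'$ is the path with vertices
$$a_j=\rho\lambda^j\big(\cos(j\varphi)\,b+\sin(j\varphi)\,b'\big),\qquad0\le j\le N.$$
For its *side* $s=[a_j,a_{j+1}]$, put
$$E_s=\varepsilon a_{j+1},\qquad G_s=(1-2\varepsilon)a_{j+1}-a_j,$$
$$\Delta_s=\{\xi a_j+\xi'a_{j+1}:\ \xi,\xi'\ge0,\ \tfrac12\le\xi+\xi'\le\tfrac32\}.$$
Then $G_s+2E_s=a_{j+1}-a_j$. Also $\|G_s\|\le4$, and the points of $\Delta_s$ have norm at most $3$.

The choice of $\varepsilon$ gives $\langle G_s,a_l\rangle>0$ for $j\le l\le N$. In particular $\langle G_s,b'\rangle>0$, and clearly $\langle E_s,b'\rangle>0$. Choose $\mu_s\in(0,1)$ such that
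$$\langle E_s,\cdot\rangle\ge\mu_s\ \text{ on }\Delta_s,\qquad \langle G_s,\cdot\rangle\ge\mu_s\ \text{ on }\Delta_t,\tag{3.10}$$
where $t$ is $s$ or any later side of the same turn.

Take orthonormal vectors $g_0=g,g_1,g_2,\dots$ and $g_2',g_4',\dots$, and radii $1=\rho_0<\rho_1<\dots<2$. For $k\ge1$, let $Q_k$ be a turn from $\rho_{k-1}g_{k-1}$ to $\rho_kg_k$. For even $k\ge2$, let $Q_k'$ be a turn from $\rho_kg_k$ to $2g_k'$. All vectors $E_s$ and all points of the sets $\Delta_s$ have nonnegative coordinates.

Number the sides consecutively, taking the turns in the order
$$Q_1,\ Q_2,\ Q_3,\ Q_2',\ Q_4,\ Q_5,\ Q_4',\ \dots$$
Put $o_s=-1$ on $Q_2,Q_4,\dots$, and $o_s=1$ on all other turns. Call two sides *linked* if the planes of their turns are not orthogonal. This occurs only within one turn and for the pairs $(Q_k,Q_{k+1})$, $(Q_k,Q_k')$ and $(Q_{k+1},Q_k')$.

**Auxiliary vectors.** We choose reciprocals of positive integers $\delta_s$ with $13\delta_t\le\mu_s\delta_s$ for $s<t$. We also choose vectors $p_s,q_s,\zeta_k$, orthogonal to all the planes above, such that
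$$
\begin{aligned}
&\|p_s\|^2=\|q_s\|^2=\mu_s\delta_s,\qquad \|\zeta_k\|=1,\\
&\langle q_t,p_s\rangle=-\langle p_t,q_s\rangle=13\,o_t\delta_t\quad\text{for linked }s<t,\\
&\langle\zeta_k,p_s\rangle=\delta_s\quad\text{for }s\text{ in }Q_{2k}',
\end{aligned}\tag{3.11}
$$
and all other inner products between distinct auxiliary vectors are zero.

To see that this is possible, normalize the prescribed matrix to have diagonal $1$. Finitely many nonzero entries couple side $t$ to earlier sides or to some $\zeta_k$. With the earlier choices fixed, they are $O(\sqrt{\delta_t})$. So the $\delta_t$ can be chosen successively so small that the absolute values of all off-diagonal entries sum to less than $1$. The matrix is then positive definite, hence a Gram matrix.

**The polygons.** Replace each side $s$ by $1/\delta_s$ repetitions of three edges with the following displacements:
$$\text{colour 1: }\ \delta_sE_s+o_sp_s,\qquad \text{colour 3: }\ \delta_sG_s+o_s(q_s-p_s),\qquad \text{colour 2: }\ \delta_sE_s-o_sq_s.$$
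Take them in the order $1,3,2$ if $o_s=1$, and in the order $2,3,1$ if $o_s=-1$. The endpoints of the side are unchanged. Points on the new edges of colours $1$, $2$ and $3$ have the respective forms
$$z+\xi p_s,\qquad z+\xi q_s,\qquad z+\xi p_s+(1-\xi)q_s\qquad(z\in\Delta_s,\ 0\le\xi\le1).\tag{3.12}$$

Let $\Pi_k$ run through the modified turns $Q_1,\dots,Q_{2k},Q_{2k}'$. At each junction of two turns, two edges of the same colour, $1$ or $2$, meet. Separate them by an edge of length zero with the other of these two colours. Finish $\Pi_k$ with an edge of colour $1$ from $2g_{2k}'$ to $\zeta_k$ and an edge of colour $2$ from $\zeta_k$ to $g$. The norm bound and (P1) are now clear. It remains to check (P2).

**Colour 3.** Let $e$ belong to side $s$, and let $y=z+\xi p_t+(1-\xi)q_t$ with $z\in\Delta_t$. If $s$ and $t$ are not linked, then $\langle d_e,y\rangle=0$. If $s=t$, then
$$\langle d_e,y\rangle\ge\delta_s\langle G_s,z\rangle-\mu_s\delta_s\ge0.$$
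For distinct linked sides, (3.11) gives
$$\langle d_e,y\rangle=\delta_s\langle G_s,z\rangle+\begin{cases}13\delta_s,&s>t,\\-13\,o_so_t\delta_t,&s<t.\end{cases}$$
For $s>t$ this is strictly positive, because $|\langle G_s,z\rangle|\le12$. For $s<t$ there are three possibilities.

- The sides lie in one turn. Then the value is at least $\mu_s\delta_s-13\delta_t\ge0$.
- $s$ lies in $Q_k$, and $t$ lies in $Q_{k+1}$ or $Q_k'$. Then $o_so_t=-1$ and $\langle G_s,z\rangle=\langle G_s,g_k\rangle\langle z,g_k\rangle\ge0$, so the value is positive.
- $s$ lies in $Q_{k+1}$ and $t$ lies in $Q_k'$. The turn $Q_k'$ occurs only in $\Pi_{k/2}$, while $Q_{k+1}$ occurs only in later polygons. So the edge on side $t$ comes first in the list. Since $t>s$, this pair satisfies the strict alternative of (P2).

**Colours 1 and 2.** Let $e$ belong to side $s$, and let $y$ be a point of the form (3.12) for the same colour on side $t$. If $s\ne t$, then $\langle d_e,y\rangle=\delta_s\langle E_s,z\rangle\ge0$. If $s=t$, then $\langle d_e,y\rangle\ge\delta_s\langle E_s,z\rangle-\mu_s\delta_s\ge0$. Edges of length zero have $d_e=0$ and lie at points of the form (3.12), so they are also covered.

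The edge from $2g_{2k}'$ to $\zeta_k$ lies in a plane orthogonal to all other edges of colour $1$, except those of $Q_{2k}'$. These precede it. Their displacements $\delta_sE_s+p_s$ have positive inner product with both $g_{2k}'$ and $\zeta_k$, so the strict alternative holds.

Finally, consider the edge from $\zeta_k$ to $g$. The vector $\zeta_k$ is orthogonal to every other edge of colour $2$. All points and displacements of colour $2$ have nonnegative $g$-coordinate. So the second alternative of (P2) holds for every pair that includes this edge. ∎

We now lift these paths to a sphere. Give each vertex $w$ its own unit vector $h$, counting repeated points separately but identifying the two ends of a closed path. Choose these vectors orthogonal to each other and to all the polygons. Put
$$\hat w=w+\varrho h,\qquad \varrho=\sqrt{25-\|w\|^2}.$$

**Lemma 3.6.** For each edge $e$ from $w$ to $w'$, there is a circular arc $c_e:[-1,1]\to\{\|x\|=5\}$ from $\hat w$ to $\hat w'$. It has constant speed, is shorter than a semicircle, and satisfies $\|c_e''\|\le13$. Moreover,
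$$c_e(t)\in w+\psi_e(t)d_e+\operatorname{span}\{h,h'\},$$
where $\psi_e(-1)=0$, $\psi_e(0)=\frac12$, $\psi_e(1)=1$, and $0<\psi_e'<1$ on $[-1,1]$.

*Proof.* Let $b$ and $b'$ be the unit vectors in the directions of $\hat w'-\hat w$ and $\varrho'h+\varrho h'$. They are orthogonal, and
$$\langle\hat w',b\rangle=-\langle\hat w,b\rangle>0,\qquad\langle\hat w',b'\rangle=\langle\hat w,b'\rangle>0.$$
Hence there are $z\perp b,b'$, a radius $R\in(0,5]$ and an angle $\varphi\in(0,\pi/2)$ such that
$$c_e(t)=z+R\big(\sin(\varphi t)\,b+\cos(\varphi t)\,b'\big)$$
joins $\hat w$ to $\hat w'$. All assertions follow, with $\psi_e(t)=\frac12\big(1+\sin(\varphi t)/\sin\varphi\big)$. ∎

Distinct edges of the same colour have no common vertex. So the vectors $h$ contribute nothing to inner products between their arcs.

*Proof of Theorem 3.3.* Since $\Gamma_i(n)\le\ell_i(n)\gamma_n$, Theorem 3.1 shows that (B) implies (A). Suppose now that (B) fails. We apply Lemma 3.4, always choosing $n_{k+1}\ge4(n_k+1)$. Recall that $\nu=3+\alpha\beta$.

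**Case $m=2$.** Choose $c\in(0,1]$ and large $n_k$ with $L_{n_k}\gamma_{n_k}\ge c$. Take $U_1=0$, $U_2=I$ and any unit vector $g$. Use the word $12\dots2$ of length $\lfloor c/(2\gamma_{n_k})\rfloor$, with all $v_j=g$. The total error is $1$, so Lemma 3.4 applies.

**Case $m=\infty$.** Choose $c\in(0,1]$ and $n_k$ such that
$$L_{n_k}\gamma_{n_k}^{1/2}\ge c,\qquad N_k:=\lfloor c\gamma_{n_k}^{-1/2}/4\rfloor>k.$$
Take orthonormal vectors $g,b_1,b_1',b_2,b_2',\dots$, and put
$$c_k(t)=\tfrac12(b_k+g)+\tfrac12\cos t\,(b_k-g)+\tfrac1{\sqrt2}\sin t\;b_k'.$$
Let $U_k$ rotate $\operatorname{span}\{b_k-g,b_k'\}$ and fix its orthogonal complement, so that $U_kc_k(t)=c_k(t+2\pi/(\nu N_k))$. A common fixed point $p$ satisfies $\langle p,g\rangle=\langle p,b_k\rangle$ for all $k$. Hence $\langle p,g\rangle=0$.

Use the word $1,\dots,k-1$ followed by $N_k$ copies of $k$. The first $k-1$ mappings fix $b_k=c_k(0)$, so let the points $v_j$ stay there and then run through $c_k(2\pi l/N_k)$, $1\le l\le N_k$. The word has length at most $2N_k$. By Lemma 2.5(3), each error is $O(N_k^{-2})=O(\gamma_{n_k})$. The mean of $\langle g,v_j\rangle$ is at least $\frac14$. Thus Lemma 3.4 applies.

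**Case $3\le m<\infty$.** Embed the lifted polygons in $H$. Given numbers $\sigma_e\in(0,1)$, define for $i=1,2,3$
$$U_i0=0,\qquad U_ic_e(t)=c_e(t+\sigma_e)\quad(e\text{ of colour }i,\ -1\le t\le1-\sigma_e).\tag{3.13}$$
The method of prescribing a slow motion and then extending it goes back to Genel and Lindenstrauss [11].

The map $U_i$ preserves norms and is isometric on each arc. Let $x$ and $y$ lie in its domain on the arcs of distinct edges $e$ and $e'$, with $e$ first in the list. Let a bar denote removal of the $h$-components. By Lemma 3.6,
$$\tfrac12\big(\|x-y\|^2-\|U_ix-U_iy\|^2\big)=\xi\langle d_e,\bar y\rangle+\xi'\langle d_{e'},\overline{U_ix}\rangle,$$
where $\bar y\in e'$, $\overline{U_ix}\in e$, $\xi\ge\sigma_e\min\psi_e'$ and $0\le\xi'\le\sigma_{e'}$.

Under the second alternative of (P2), the right side is nonnegative. Under the strict alternative, it is nonnegative once $\sigma_{e'}/\sigma_e$ is small enough. Each edge has finitely many predecessors, so there are constants $\chi_{e'}>0$ such that (3.13) is nonexpansive whenever
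$$\sigma_{e'}\le\chi_{e'}\sigma_e\quad\text{for all }e\text{ preceding }e'.\tag{3.14}$$

Within each $\Pi_k$, choose positive integers $K_e$ with $K_e/K_{e'}\le\chi_{e'}$ whenever $e$ precedes $e'$. Choose the last one larger than $m$ plus the sum of the others. For $e$ in $\Pi_k$, put
$$N_k=\lceil\gamma_{n_k}^{-1/2}\rceil,\qquad\sigma_e=\frac2{\nu K_eN_k},\qquad P_k=m-3+N_k\sum_{e\in\Pi_k}K_e.$$
Since $\limsup L_n\gamma_n^{1/2}=\infty$, we can choose the $n_k$ successively so that (3.14) holds and
$$2P_k\le L_{n_k},\qquad P_k\gamma_{n_k}\le1/k.$$
Extend $U_1,U_2,U_3$ to $H$ by Lemma 2.3(2), and set $U_i=I$ for $i>3$.

The $k$-th word begins with the indices $4,\dots,m$, if there are any. During these steps $v_j$ stays at the initial vertex of the lifted $\Pi_k$. Then, for each edge $e$ in turn, the word contains $K_eN_k$ copies of its colour, while $v_j$ advances along $c_e$ in parameter steps $\nu\sigma_e$.

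By Lemma 2.5(3), each error is at most $13\sigma_e^2\le13\gamma_{n_k}$. By (P1), $\langle g,v_j\rangle\ge0$ for all $j$. The last arc takes up at least half of the word, and $\langle g,v_j\rangle\ge\frac12$ on its second half. Thus conditions (1)–(3) of Lemma 3.4 hold.

It remains to show that $\langle g,p\rangle\le0$ for $p\in F$. Let $\hat g^{(k)}$ and $\hat\zeta_k$ be the lifts of $g$ and $\zeta_k$ in $\Pi_k$. Summing the errors along the word gives
$$\|\hat\zeta_k-p\|\le\|\hat g^{(k)}-p\|+13/k.$$
Both lifts have norm $5$, while $\hat g^{(k)}\rightharpoonup g$ and $\hat\zeta_k\rightharpoonup0$. Squaring and letting $k\to\infty$ gives $\langle g,p\rangle\le0$. Lemma 3.4 completes the proof. ∎

## 4. Applications

### 4.1. Application to monotone inclusion problems

For $i\in J$, let $B_i:H\to2^H$ be maximal monotone. Let $A_i:H\to H$ be $\eta$-inverse strongly monotone, that is,
$$\langle A_ix-A_iy,x-y\rangle\ge\eta\|A_ix-A_iy\|^2.$$
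We seek a point of $\Omega=\bigcap_i(A_i+B_i)^{-1}(0)$. Convex minimization problems and variational inequalities are included, with $B_i$ a subdifferential or a normal cone. Put
$$U_{i,\lambda}=(I+\lambda B_i)^{-1}(I-\lambda A_i).$$

**Theorem 4.1.** Let $\Omega\ne\emptyset$, let $0<\lambda'\le\lambda_n\le\lambda''<2\eta$, and let $f$ be a contraction. Run (1.1) with $T_n=U_{r(n),\lambda_n}$ and arbitrary $\alpha_n,\beta_n\in(0,1)$. Assume conditions (2), (3) and one of (a), (b), (c) of Theorem 3.1, with $F_i=(A_i+B_i)^{-1}(0)$. Then $x_n$ converges strongly to $x^*=P_\Omega f(x^*)$.

*Proof.* For $0<\lambda<2\eta$, the mapping $U_{i,\lambda}$ is $2\eta/(4\eta-\lambda)$-averaged and has fixed point set $F_i$ [6]. So condition (1) holds.

Put $b=x-U_{i,\lambda_n}x$ and $b'=x-U_{i,\lambda'}x$. Monotonicity of $B_i$ gives $\langle b/\lambda_n-b'/\lambda',b'-b\rangle\ge0$. Hence
$$\|b'\|\le(1+\lambda'/\lambda_n)\|b\|\le2\|b\|.$$
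Thus $\{T_n\}$ follows $\{U_{i,\lambda'}\}$ along $r$, and Theorem 3.1 applies. ∎

### 4.2. Application to image restoration problems

Suppose that consistent data come in finitely many blocks $M_ix=v_i$, where the $M_i$ are bounded linear operators between Hilbert spaces. In Theorem 4.1 take $A_ix=M_i^*(M_ix-v_i)$, $B_i=0$ and $\gamma_n=1/(n+1)$. Let $f$ be constant and equal to a reference image.

The sets $F_i$ are affine, so case (c) applies whenever $\ell_i(n)=o(n)$ for each block. The iterates then converge strongly to the consistent image nearest to the reference image. For images with finitely many pixels, the same waits are allowed when finitely many compatible closed convex constraints, such as intensity bounds, are added.

### 4.3. Application to unrestricted products of projections

**Theorem 4.2.** There are four closed convex cones in $\ell_2$, a starting point, and a sequence of projections onto these cones, each used infinitely often, whose iterates do not converge weakly. There are also three proximal mappings with a common fixed point that have such a product.

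By [10], four is the least possible number of convex sets.

*Proof.* Join $\Pi_1,\Pi_2,\dots$ into one infinite path, and lift it by Lemma 3.6 into a separable Hilbert space $H$. By (P1), consecutive edges still have different colours. Subdivide the arcs by points $v_0,v_1,\dots$, including all their endpoints.

Give step $j$, from $v_{j-1}$ to $v_j$, the colour of its arc. Let $b_j$ be the unit tangent of that arc at $v_j$. Then $\langle b_j,v_j\rangle=0$ and $\mu_j:=\langle b_j,v_j-v_{j-1}\rangle>0$. The numbers
$$\xi_j=\|v_j-v_{j-1}-\mu_jb_j\|$$
are of second order in the mesh. We may therefore choose the subdivisions so that $\sum\xi_j<\frac18$.

If $l<j$ have the same colour, then
$$\langle b_l,\cdot\rangle\ge0\quad\text{on }[v_{j-1},v_j].\tag{4.1}$$
For steps on one arc, this holds because the arc is shorter than a semicircle. For steps on different arcs, it follows from (P2) and Lemma 3.6.

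For summable weights $\varepsilon_l>0$, define the differentiable convex functions
$$\phi_i(y)=\tfrac12\sum_{l\text{ of colour }i}\varepsilon_l\langle b_l,y\rangle_-^2\qquad(i=1,2,3).$$
Their proximal mappings $R_i=(I+\nabla\phi_i)^{-1}$ are nonexpansive and fix $0$.

Let step $j$ have colour $i$, and put $y_n=v_j-(1+\varepsilon_j)^{-n}(v_j-v_{j-1})$. By (4.1), the terms with $l<j$ contribute nothing to $\nabla\phi_i(y_n)$. Hence
$$\|R_iy_{n-1}-y_n\|\le\|y_n+\nabla\phi_i(y_n)-y_{n-1}\|\le\varepsilon_j(1+\varepsilon_j)^{-n}\xi_j+5\sum_{l>j}\varepsilon_l.$$
Summing over $1\le n\le N_j$ gives
$$\|R_i^{N_j}v_{j-1}-v_j\|\le\xi_j+10(1+\varepsilon_j)^{-N_j}+5N_j\sum_{l>j}\varepsilon_l.$$
Choose $\varepsilon_1,N_1,\varepsilon_2,N_2,\dots$ successively so that each of the last two terms is less than $2^{-j-4}$.

Starting at $v_0$, apply these powers in order. After the $j$-th power the iterate is within $\frac14$ of $v_j$. The sequence $\langle g,v_j\rangle$ takes both values $0$ and $1$ infinitely often, so the iterates do not converge weakly.

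Finally, in $H\oplus\ell_2$ consider the closed convex cones
$$C_0=H\oplus\{0\},\qquad C_i=\big\{(y,t):\ t_l\ge-\sqrt{\varepsilon_l}\,\langle b_l,y\rangle\ \text{ for all }l\text{ of colour }i\big\}.$$
The first component of $P_{C_i}(x,0)$ minimizes $\|y-x\|^2+2\phi_i(y)$. Thus $P_{C_0}P_{C_i}(x,0)=(R_ix,0)$, and the product above is a product of projections onto $C_0,C_1,C_2,C_3$. ∎

## References

1. Altıparmak E., Karahan I., Image restoration using an inertial viscosity fixed point algorithm, arXiv:2108.05146 (2021).
2. Amemiya I., Ando T., Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) **26** (1965), 239–244.
3. Aoyama K., Kohsaka F., Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. (2014), 2014:17.
4. Barshad K., Censor Y., Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270 (2026).
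5. Bauschke H.H., The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. **202** (1996), 150–159.
6. Bauschke H.H., Combettes P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
7. Borodin P.A., Kopecká E., Weak limits of consecutive projections and of greedy steps, Proc. Steklov Inst. Math. **319** (2022).
8. Bruck R.E., Random products of contractions in metric and Banach spaces, J. Math. Anal. Appl. **88** (1982), 319–332.
9. Cegielski A., Zalas R., Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. **34** (2013), 255–283.
10. Dye J.M., Reich S., Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. **18** (1992), 199–207.
11. Genel A., Lindenstrauss J., An example concerning fixed points, Israel J. Math. **22** (1975), 81–86.
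12. Gibali A., Reich S., Zalas R., Outer approximation methods for solving variational inequalities in Hilbert space, arXiv:1702.00812 (2017).
13. Goebel K., Kirk W.A., Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.
14. Halpern B., Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. **73** (1967), 957–961.
15. Hirstoaga S.A., Iterative selection methods for common fixed point problems, J. Math. Anal. Appl. **324** (2006), 1020–1035.
16. Hussain N., Ullah K., Arshad M., Fixed point approximation of Suzuki generalized nonexpansive mappings via new faster iteration process, J. Nonlinear Convex Anal. **19** (2018), 1383–1393. (The K-iteration on which (1.1) is based.)
17. Kopecká E., Paszkiewicz A., Strange products of projections, Israel J. Math. **219** (2017), 271–286.
18. Moudafi A., Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. **241** (2000), 46–55.
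19. Nakajo K., Shimoji K., Takahashi W., Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces, J. Nonlinear Convex Anal. **8** (2007), 11–34.
20. Paszkiewicz A., The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).
21. Sulaver E., Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).
22. Tseng P., On the convergence of the products of firmly nonexpansive mappings, SIAM J. Optim. **2** (1992), 425–434.
23. Valentine F.A., A Lipschitz condition preserving extension for a vector function, Amer. J. Math. **67** (1945), 83–93.
24. Xu H.K., Another control condition in an iterative method for nonexpansive mappings, Bull. Aust. Math. Soc. **65** (2002), 109–113.
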